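# A Short Proof of the Approximate Pick-to-Learn Guarantee Using Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Pick-to-Learn calibrates a learned reachable set with actively chosen samples and bounds the probability that the result misclassifies a new state. The existing proof of this bound passes through the theory of preferent compression. We give a short, self-contained proof with the same constants. The list of selected states has an explicit density, and the function defining the bound is a weighted sum of ratios of such densities. One integration then gives the guarantee. Like the original argument, ours starts from conformal coverage for the returned hypothesis. We show that this premise cannot be omitted: if the calibration set is merely sized for a fixed hypothesis, the guarantee is false. We also give a calibration size for which it holds unconditionally.

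## I. INTRODUCTION

A reachable set computed by a learning method can label unsafe states as safe, so it should be checked against rollouts before use. Rollouts are expensive, which makes it attractive to choose them adaptively. Deglurkar, Smith, Li, and Tomlin [1] do this with Approximate Pick-to-Learn, an active version of the algorithm of Paccagnan *et al.* [2]. Their Theorem 1 bounds the risk of the final model in terms of the number of selected states.

However, most of the work behind that theorem takes place outside its proof. The four lemmas of [1] reduce it to a preference property from [2] and a general compression theorem of Campi and Garatti [3]. The proof also takes the conformal coverage statement [1, Eq. (2)] to hold for the returned hypothesis, although the calibration data help to select that hypothesis.

Our key observation is that the output distribution of this algorithm can simply be written down. The algorithm returns a given list exactly when the list is consistent with its selection rule and every other available state is passed over. Given the list, those states are passed over independently. Our contributions are as follows:

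- We prove [1, Theorem 1] from the coverage premise used there, with the same algorithm, risk bound, and confidence. No result from compression or scenario theory is invoked.
- We show that the sizing rule for the calibration set in [1] does not imply this premise. Read with that rule alone, the theorem is false.
- We give a calibration size that does imply the premise, with no change to the algorithm.

Section II reviews earlier work, and Section III fixes notation. Section IV presents the guarantee, Section V gives the counterexample, and Section VI concludes. Full proofs are in the Appendix.

## II. RELATED WORK

### A. Bounds for Compression and Scenario Methods

The compression bound in [3] was first proved by infinite-dimensional duality. Paccagnan and Tirlea [4] recently replaced this with an elementary argument, which gives the shortest earlier route to [1, Theorem 1] that we know. That route has four steps:

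1. Prove that the algorithm is a preferent compression [2].
2. Relate model errors to changes of compression [1].
3. Bound the probability of such a change using row and column inequalities for a triangular array [4].
4. Compare the resulting bound with the differently defined bound used in [1], as in [3, Proposition 8].

Our proof replaces these steps with one density formula and its integral. In exchange, it uses the structure of this algorithm and does not cover all preferent compressions.

The closest ideas come from wait-and-judge scenario optimization [5], [6]. The factor $\binom mk p^{m-k}$ and the weighted comparison of different sample sizes $m$ appear there, in moment problems for nondegenerate programs. Our integration is an explicit form of their weak duality step. Calafiore derives related exact laws and sharp bounds for abstract classes of decision rules [7], [8]. In contrast with these works, we read the density directly from the selection loop, so there are no structural axioms to verify and no moment problem to formulate.

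### B. Reusing Calibration Data

For a fixed score function, conformal coverage conditional on the calibration set is controlled by a binomial tail [9], [10]. It is known that coverage can be lost when the same data are used for early stopping [11] or model selection [12]. Remark 2 of [1] acknowledges such a dependence and regards it as weak. Our counterexample shows that it can invalidate the guarantee, and our remedy is the standard union bound over candidate models.

## III. PROBLEM DEFINITION

Let $P$ be the uniform distribution on a bounded state space $\mathcal X$. Any distribution without atoms would serve, and atoms can be removed by appending an independent uniform coordinate to the state. Each state $x$ has a label $V(x):=V_{\tilde\pi}(x,T)$, its reach-avoid value under a fixed policy. A hypothesis $h$ estimates $V$, and its error is

$$e_h(x):=\mathbf 1\{h(x)V(x)\le 0 \text{ and } h(x)\ne V(x)\}.$$

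Since a state determines its label, we identify labeled samples with states. We are given an initial hypothesis $h_0$, a learner $L$ that maps lists of samples to hypotheses, and a threshold $\omega$.

The data are a pool $D$ of $N:=n_D$ unlabeled states and a calibration set $C$ of $n:=n_C$ labeled states, all drawn independently from $P$. We write $\Pr$ for probability over the data and $P$ for probability over a new state. All maps are assumed measurable.

Fix $\alpha,\epsilon_\alpha,\beta,\delta\in(0,1)$. For $0\le k<N$, let

$$
\Psi_{k,\delta}(\epsilon):=\frac{\delta}{2N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\epsilon)^{m-N}
+\frac{\delta}{6N}\sum_{m=N+1}^{4N}\frac{\binom mk}{\binom Nk}(1-\epsilon)^{m-N}. \tag{1}
$$

As in [1], $\bar\epsilon(k,\delta)$ denotes the unique solution of $\Psi_{k,\delta}(\epsilon)=1$ in $[k/N,1)$, and $\bar\epsilon(N,\delta):=1$.

## IV. THE GUARANTEE VIA LIKELIHOOD RATIOS

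Section IV-A recalls the algorithm, and Section IV-B states its conformal premise. Section IV-C gives the guarantee. Section IV-D then explains how to choose $n$ so that the premise holds.

### A. The Approximate Pick-to-Learn Algorithm

For a list of states $q$, let $h_q:=L(q)$, with $h_\emptyset:=h_0$, and write $e_q:=e_{h_q}$. Let $a_q$ be the acquisition function and $\mu_q>0$ the scale function in use after $q$ has been selected. Set $r:=\lceil(1-\alpha)(n+1)\rceil$, where $n$ is large enough that $r\le n$. Define

$$
s_q:=\frac{|e_q-a_q|}{\mu_q},\qquad \hat e_q:=a_q+\lambda_q\mu_q,
$$

where $\lambda_q$ is the $r$-th smallest score $s_q$ on $C$. We say that $x$ *outranks* $y$ after $q$ if $\hat e_q(x)>\hat e_q(y)$, with ties resolved by a fixed order on $\mathcal X$.

> **Algorithm 1** (from [1]). Start with $q=\emptyset$. While some $x\in D\setminus q$ has $\hat e_q(x)\ge\omega$, label the highest-ranked state of $D\setminus q$ and append it to $q$. Return the final list $Q$ and the hypothesis $h_f:=h_Q$.

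The *risk* and the *underestimation probability* of the output are

$$R:=P(e_Q\ge\omega),\qquad U:=P(e_Q>\hat e_Q).$$

Both are functions of $(C,D)$.

### B. The Conformal Premise

Equation (2) of [1] asserts that, given $D$ and with probability at least $1-\beta$ over $C$, the interval $a_q\pm\lambda_q\mu_q$ covers $e_q$ with probability within $\epsilon_\alpha$ of $1-\alpha$. The proof in [1] starts from this assertion and applies it to the returned hypothesis. We need only the following one-sided consequence:

$$\Pr[U>\alpha+\epsilon_\alpha]\le\beta. \tag{H}$$

### C. Comparing Pool Sizes

**Theorem 1.** *For every fixed $C$, Algorithm 1 satisfies*

$$\Pr\nolimits_D\big[R\le\bar\epsilon(|Q|,\delta)+U\big]\ge1-\delta. \tag{2}$$

*Consequently, under (H), the conclusion of [1, Theorem 1] holds:*

$$\Pr\nolimits_{C,D}\big[R\le\bar\epsilon(|Q|,\delta)+\alpha+\epsilon_\alpha\big]\ge1-\beta-\delta. \tag{3}$$

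*Proof sketch.* Let $p(q)$ be the probability that a new state is passed over throughout a run with output $q$. On a pool of $m$ states, the output has density $\binom m{|q|}p(q)^{m-|q|}$ with respect to a measure that does not depend on $m$. Thus $\Psi_{|Q|,\delta}(1-p(Q))$ is a sum of likelihood ratios with total weight $\delta$, and it exceeds $1$ with probability at most $\delta$. Otherwise, $1-p(Q)\le\bar\epsilon(|Q|,\delta)$. Finally, a state with large error can be passed over only if its error is underestimated, so $R\le1-p(Q)+U$. Appendices B and D contain the complete proof. ∎

**Remark 1.** The proof uses only that $\hat e_q$ is determined by $q$ and $C$. It therefore covers the decaying acquisition functions of [1]. After conditioning on an independent seed, it also covers their random exploration and tie-breaking noise.

### D. Sizing the Calibration Set

In [1], $n$ is computed from $\alpha,\epsilon_\alpha,\beta$ using the Beta law for the coverage of a fixed hypothesis. To obtain (H), we must also account for the number of hypotheses among which $C$ can choose.

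**Corollary 1.** *Let $0\le K\le N$ be an iteration budget, and set $M:=(N+1)^K$. If $\mu_q=c\,a_q$ for all $q$ and a constant $c>0$, one may instead take $M:=K+1$. Suppose that*

$$n\ge\frac{\ln(M/\beta)}{2\epsilon_\alpha^2}.$$

*Then, without assuming (H),*

$$\Pr\big[\,|Q|\le K\text{ and }R>\bar\epsilon(|Q|,\delta)+\alpha+\epsilon_\alpha\big]\le\beta+\delta.$$

*For $K=N$, both (H) and (3) hold.*

The general value of $M$ can require an impractically large calibration set. The experiments of [1] take $\mu_q=0.1\,a_q$, and for this choice the size above is only logarithmic in the budget.

## V. A COUNTEREXAMPLE

**Setup.** Let $\mathcal X=[0,1)$ and let the reward be constantly $-1$, so that $V<0$ everywhere. Define $h_q(x)=1$ if the $(|q|+1)$-th decimal digit of $x$ is $0$, and $h_q(x)=-1$ otherwise. Take

$$a_q(x)=\frac{1+x}{20},\qquad\mu_q=0.1\,a_q,\qquad\omega=0.3,\qquad\alpha=0.05,\qquad\epsilon_\alpha=0.03.$$

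Every hypothesis has risk exactly $0.1$.

**Results and Discussion.** Although the learner never improves, the algorithm stops as soon as a hypothesis happens to look accurate on $C$.

**Proposition 1.** *In this example, let $F$ be the event $R>\bar\epsilon(|Q|,\delta)+\alpha+\epsilon_\alpha$.*

*(a) For every fixed $\delta$ and every fixed $n$ with $r\le n$, we have $\Pr[F]\to1$ as $N\to\infty$.*

*(b) For $n=112$, $N=4000$, and $\delta=10^{-4}$, we have $\Pr[F]>1/4$.*

By (a), when $\beta+\delta<1$, no rule that chooses $n$ independently of $N$ can ensure (3). This includes the Beta rule. Part (b) uses the parameters of the two-dimensional experiments in [1], where the stated failure probability is at most $\beta+\delta=0.1001$. Our learner is artificial, so the example concerns the general theorem and does not dispute the accuracy measured in those experiments.

## VI. CONCLUSIONS

We have (1) derived the Approximate Pick-to-Learn guarantee from the density of the selected list and (2) shown that its conformal premise can fail, but holds for a large enough calibration set. It would be useful to identify conditions on the learner under which calibration sets as small as those in [1] suffice.

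## APPENDIX

We state two lemmas and then give all proofs. Theorem 1 needs only Lemma 1. Lemma 2 is the standard conformal bound [9] and is used only for Corollary 1.

### A. Theoretical Statements

Fix $C$. For a list $q=(q_1,\dots,q_k)$, write $q_{<j}:=(q_1,\dots,q_{j-1})$. The set of states *passed over* by $q$ is

$$S(q):=\{x:\ \hat e_q(x)<\omega,\ \text{and } q_j\text{ outranks }x\text{ after }q_{<j}\text{ for all }j\le k\}.$$

Let $p(q):=P(S(q))$.

**Lemma 1.** *For fixed $C$, there is a measure $\nu$ on finite lists such that, for every $m\ge0$, the output of Algorithm 1 on a pool of $m$ IID states has $\nu$-density*

$$f_m(q)=\binom mk\,p(q)^{m-k},\qquad k=|q|.$$

*Here $0^0=1$, and $f_m(q)=0$ if $k>m$.*

**Lemma 2.** *For every list $q$ fixed independently of $C$,*

$$\Pr\nolimits_C\big[P(e_q>\hat e_q)>\alpha+\epsilon_\alpha\big]\le \exp(-2n\epsilon_\alpha^2).$$

### B. Proof of Lemma 1

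Call $q$ *admissible* if, for each $j\le k$, we have $\hat e_{q_{<j}}(q_j)\ge\omega$ and $q_j$ outranks $q_{j+1},\dots,q_k$ after $q_{<j}$. On lists of length $k$, let $\nu$ be the restriction of $k!\,P^k$ to the admissible lists. In particular, the empty list has mass $1$.

The pool states $x_1,\dots,x_m$ are almost surely distinct. Fix distinct indices $i_1,\dots,i_k$ and put $q=(x_{i_1},\dots,x_{i_k})$. By the definition of the loop, the algorithm selects these indices in this order and then stops if and only if $q$ is admissible and the other $m-k$ states lie in $S(q)$. Given $q$, the second condition has probability $p(q)^{m-k}$ by independence. The $k!\binom mk$ choices of indices give disjoint events, and summing over them gives the formula. ∎

### C. Proof of Lemma 2

Put $\rho:=\alpha+\epsilon_\alpha$. We may assume $\rho<1$. Let $\tau$ be the smallest number with $P(s_q>\tau)\le\rho$, so that $P(s_q\ge\tau)\ge\rho$.

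If $\lambda_q\ge\tau$, then $P(e_q>\hat e_q)\le P(s_q>\lambda_q)\le\rho$. If $\lambda_q<\tau$, then at most $n-r\le\alpha n$ of the $n$ independent calibration scores are at least $\tau$. This has probability at most

$$\Pr[\mathrm{Bin}(n,\rho)\le(\rho-\epsilon_\alpha)n]\le \exp(-2n\epsilon_\alpha^2),$$

where the last step is Hoeffding's inequality [13]. ∎

### D. Proof of Theorem 1

Fix $C$. Set $w_m:=\delta/(2N)$ for $0\le m<N$, $w_m:=\delta/(6N)$ for $N<m\le4N$, and $w_m:=0$ otherwise. These weights sum to $\delta$. Let

$$B:=\{q:\ |q|<N\text{ and }1-p(q)>\bar\epsilon(|q|,\delta)\}.$$

For $k<N$, the function $\Psi_{k,\delta}$ is continuous on $(\bar\epsilon(k,\delta),1)$, never equals $1$ there, and tends to infinity at $1$. It therefore exceeds $1$ on that interval. So, for $q\in B$ with $p(q)>0$, (1) gives

$$f_N(q)\le\Psi_{|q|,\delta}(1-p(q))\,f_N(q)=\sum_m w_mf_m(q).$$

For $q\in B$ with $p(q)=0$, we have $f_N(q)=0$. By Lemma 1, each $f_m$ is a probability density, and hence

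$$\Pr\nolimits_D[Q\in B]=\int_Bf_N\,d\nu\le\sum_mw_m\int f_m\,d\nu=\delta.$$

A state with $e_Q(x)\ge\omega$ either lies outside $S(Q)$ or satisfies $\hat e_Q(x)<\omega\le e_Q(x)$. Thus $R\le1-p(Q)+U$. If $Q\notin B$, then $1-p(Q)\le\bar\epsilon(|Q|,\delta)$, including when $|Q|=N$ because $\bar\epsilon(N,\delta)=1$. This proves (2). Averaging over $C$ and taking a union bound with (H) gives (3). ∎

### E. Proof of Corollary 1

Fix $D$. There are at most $(N+1)^K$ lists of at most $K$ pool states. If $\mu_q=c\,a_q$, then $\hat e_q=(1+c\lambda_q)a_q$ is a positive multiple of $a_q$, so the rankings do not depend on $C$. In that case $Q$ is a prefix of a single ordering of $D$, and only $K+1$ prefixes have length at most $K$.

In either case, an output with $|Q|\le K$ belongs to a family of at most $M$ lists determined by $D$ alone. Applying Lemma 2 to each list and averaging over $D$ gives

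$$\Pr[\,|Q|\le K\text{ and }U>\alpha+\epsilon_\alpha]\le M\exp(-2n\epsilon_\alpha^2)\le\beta.$$

For $K=N$, this is (H). A union bound with (2) completes the proof. ∎

### F. Proof of Proposition 1

The score is $10$ at a correctly classified state and at least $90$ at a misclassified state. If $h_q$ misclassifies at most $n-r$ calibration states, then $\lambda_q=10$ and $\hat e_q=2a_q<\omega$ everywhere, so the algorithm stops. The decimal digits of a uniform state are independent. These events are therefore independent for $|q|=0,1,2,\dots$, and

$$\Pr[\,|Q|\le K]\ge1-(1-\theta)^{K+1},\qquad\theta:=\Pr[\mathrm{Bin}(n,0.1)\le n-r]>0. \tag{4}$$

Since $R=0.1$, the event $F$ occurs whenever $\bar\epsilon(|Q|,\delta)<0.02$. For $k<N$, consecutive terms of the sequence $\binom mk(1-k/N)^m$, $m\ge k$, have ratio $(1-k/N)/(1-k/(m+1))$, so the sequence is maximized at $m=N$. It follows from (1) that $\Psi_{k,\delta}(k/N)\le\delta<1$. By the intermediate value theorem,

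$$k/N<0.02\ \text{ and }\ \Psi_{k,\delta}(0.02)>1\quad\Longrightarrow\quad\bar\epsilon(k,\delta)<0.02. \tag{5}$$

(a) For fixed $k$, the term $m=k$ of (1) gives

$$\Psi_{k,\delta}(0.02)\ge\frac{\delta}{2N^{k+1}}\,0.98^{\,k-N}\to\infty\qquad(N\to\infty).$$

By (4) and (5), $\liminf_{N}\Pr[F]\ge1-(1-\theta)^{K+1}$ for every $K$. Now let $K\to\infty$.

(b) Here $r=108$, and

$$\theta=0.9^{112}\sum_{j=0}^4\binom{112}j9^{-j}>7.5\cdot10^{-6}\cdot1349>0.01.$$

For $k\le29$, the term $m=1500$ of (1) gives

$$\Psi_{k,\delta}(0.02)\ge\frac{10^{-4}}{8000}\left(\frac{1472}{3972}\right)^{29}0.98^{-2500}>\frac{\exp(-29)\exp(50)}{8\cdot10^7}>1.$$

Thus (4) and (5) give $\Pr[F]\ge\Pr[\,|Q|\le29]>1-0.99^{30}>1/4$. ∎
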